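\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\proofname}{\bf Proof}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbf{1}}

\begin{document}

\title{On the nesting of maximal uniform $k$-spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n$ independent uniform points on an interval, we ask whether the maximal $(k+1)$-spacing contains the maximal $k$-spacing and how much longer it is. We find the limits whenever $n-k\to\infty$ and $k/\log n$ converges in $[0,\infty]$. If $k=o(\log n)$, the two intervals are disjoint with high probability and their lengths are asymptotically independent. If $k/\log n\to\infty$, they are nested with probability tending to $2-2\log 2$, and the scaled difference of their lengths has the limit distribution function $\tanh^2x$. The same two limits hold, in probability, for the frequencies over $k=1,\dots,n$ in a single sample. The transition at $k$ of order $\log n$ is described explicitly.
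\end{abstract}

\maketitle

\section{Introduction and the main results}

The longest interval that contains a given number of points of a uniform sample is a basic object in the theory of spacings \cite{Pyke} and of scan statistics. Its length, the maximal $k$-spacing, is well understood for one value of $k$ at a time. Strong laws are given in \cite{DD}, and \cite{MV} prove a Gumbel limit theorem for every fixed $k$. General results on moving sums apply as well. See \cite{DK} for Poisson approximations, and \cite{KT, FS} for windows of logarithmic length, where large values come in clusters.

This note is about how these intervals fit together for different $k$. Can the maximal $(k+1)$-spacing be obtained by extending the maximal $k$-spacing to a neighbouring sample point, and how much longer is it? We have not found these questions in the literature. The results above do not answer them, since they concern marginal behaviour only.

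Let $U_{1:n}<\dots<U_{n:n}$ be the order statistics of $n$ independent uniform points on $[0,1]$, and put $U_{0:n}:=0$, $U_{(n+1):n}:=1$. For $1\le k\le n+1$, let $I_n^{(k)}$ be the longest of the intervals $(U_{i:n},U_{(i+k):n})$ and let $M_n^{(k)}$ be its length. Put
$$\Delta_n^{(k)}:=n\bigl(M_n^{(k+1)}-M_n^{(k)}\bigr),\qquad 1\le k\le n.$$
We allow $k=k_n$ to depend on $n$, assuming that
\begin{equation}\label{eq:A}
n-k\to\infty\qquad\text{and}\qquad\frac{\log n}{k}\to\frac1\rho-1+\log\rho\quad\text{for some }\rho\in[0,1].
\end{equation}
The function on the right decreases from $\infty$ to $0$. Thus $\rho=0$ means $k=o(\log n)$, and $\rho=1$ means $k/\log n\to\infty$. Throughout, $\lambda:=1+\rho$.

\begin{theo}\label{th:main}
Assume \eqref{eq:A}. Then
\begin{align}
\P\bigl(I_n^{(k)}\subset I_n^{(k+1)}\bigr)&\to\frac{2\rho\log(1/\rho)}{1-\rho}-2\log(1+\rho),\label{eq:nest}\\
\P\bigl(I_n^{(k)}\cap I_n^{(k+1)}=\varnothing\bigr)&\to\frac{1-\rho^2+2\rho\log\rho}{(1-\rho)^2}.\label{eq:disj}
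\end{align}
At the endpoints the limits are defined by continuity: they are $0$ and $1$ for $\rho=0$, and $2-2\log2$ and $0$ for $\rho=1$. If $\rho>0$, then for $x\ge0$,
\begin{equation}\label{eq:gap}
\P\bigl(\Delta_n^{(k)}\le x\bigr)\to F_\rho(x):=\frac{\rho(1-e^{-\lambda x})^2}{(\rho+e^{-\lambda x})(1+\rho e^{-\lambda x})};
\end{equation}
in particular, $F_1(x)=\tanh^2x$. If $\rho=0$, then $\Delta_n^{(k)}-\log(k^{-1}\log n)$ converges weakly to the standard logistic law.
\end{theo}

The numbers $M_n^{(1)}<\dots<M_n^{(n)}$ are themselves $n$ random points of $[0,1]$. By the next result, their scaled spacings follow the law $\tanh^2x$. Its density vanishes at zero, so these points, unlike the original ones, repel each other.

\begin{theo}\label{th:lln}
As $n\to\infty$, we have in probability
$$\frac1n\#\bigl\{k\le n: I_n^{(k)}\subset I_n^{(k+1)}\bigr\}\to2-2\log2,\qquad
\sup_{x\ge0}\Bigl|\frac1n\#\bigl\{k\le n:\Delta_n^{(k)}\le x\bigr\}-\tanh^2x\Bigr|\to0.$$
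\end{theo}

For $\rho<1$ we also find the joint limit law of the two lengths; its Gumbel marginals are classical. Let $X_1,X_2,\dots$ be independent standard exponential variables and $S_j:=X_1+\dots+X_j$.

\begin{theo}\label{th:joint}
Assume \eqref{eq:A} with $\rho<1$, and define $y_n^{(j)}$ by $n(1-\rho)^2\,\P(S_j>y_n^{(j)})=1$. If $\rho=0$, then $nM_n^{(k)}-y_n^{(k)}$ and $nM_n^{(k+1)}-y_n^{(k+1)}$ converge jointly to independent standard Gumbel variables. If $0<\rho<1$, then for $t\in\R$ and $x\ge0$,
$$\P\bigl(nM_n^{(k)}\le y_n^{(k)}+t,\ nM_n^{(k+1)}\le y_n^{(k)}+t+x\bigr)\to\exp\Bigl(-e^{-(1-\rho)t}\,\frac{\rho+e^{-\lambda x}}{\rho(1+\rho e^{-\lambda x})}\Bigr).$$
\end{theo}

We take $U_{i:n}=S_i/S_{n+1}$, see \cite[Sec.~4.1]{Pyke}. Put $m:=n+1-k$ and
$$Y_i:=S_{i+k}-S_i\quad(0\le i\le m),\qquad Z_i:=S_{i+k}-S_{i-1}\quad(1\le i\le m).$$
These sums form a zigzag $Y_0<Z_1>Y_1<\dots<Z_m>Y_m$ with \emph{valleys} $Y_i$, \emph{peaks} $Z_i$, \emph{ascents} $u_i:=Z_i-Y_{i-1}=X_{i+k}$ and \emph{descents} $d_i:=Z_i-Y_i=X_i$. Let $M=Y_J$ be the highest valley and $M'=Z_{J'}$ the highest peak. The two maximal spacings are nested exactly when $J'\in\{J,J+1\}$.

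Let $N$ be the number of peaks above $M$. If $0<J<m$, list their overshoots over $M$ as $H_1:=Z_J-M$, $H_2:=Z_{J+1}-M$, and then $H_3,\dots,H_N$ in uniformly random order. The case $\rho>0$ of all three theorems rests on the following result, where $p:=\rho/\lambda$ and $q:=1/\lambda$.

\begin{prop}\label{prop}
Assume \eqref{eq:A} with $\rho>0$. Then $\P(0<J<m)\to1$, and $(N,H_1,\dots,H_N)$ converges weakly to $(\hat N,\hat H_1,\dots,\hat H_{\hat N})$, where $\hat N,\hat H_1,\hat H_2,\dots$ are independent, the $\hat H_i$ are exponential with rate $\lambda$, and
\begin{equation}\label{eq:gf}
\E s^{\hat N}=\frac{pqs^2}{(1-ps)(1-qs)}.
\end{equation}
\end{prop}

To see informally where this comes from, take $k>n/2$. Then all ascents and descents are independent, and the zigzag is the contour of a critical binary branching process \cite{LeGall, NP}. Level plays the role of time, valleys are births and peaks are deaths. The population size, observed at its jumps, is a simple random walk coming down from a large value. It visits $j-1$ on average $2(j-1)$ times, so the last birth leaves $j$ individuals with probability $(j-1)2^{-j}$. The spacings are nested if the last survivor is one of the two individuals involved in the last birth, which has probability
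$$\sum_{j\ge2}\frac2j\,(j-1)2^{-j}=2-2\log2.$$

The closest earlier work is \cite{PT}, where this branching structure is used to describe the extreme order statistics of a Laplace random walk and to explain the formulas of \cite{SM}. For $k>n/2$ the valleys form such a walk, and in that range one should be able to derive Proposition~\ref{prop} by the same methods. For smaller $k$ the same variables serve as ascents and as descents, and the Markov property is lost. Our proof therefore does not use the branching process. We cut one tooth out of the zigzag and insert it elsewhere, much like the move of a leaf in the chain on trees of \cite{Aldous}. This preserves the measure and gives an identity that determines the limit, with no need for the limit law of $M$ itself.

\section{Proofs}

We first state two known results. The first is \cite[Theorem~1]{AGG}. If $\xi_i$ are finitely many indicators and each $\xi_i$ is independent of $(\xi_j)_{j\notin D_i}$, where $i\in D_i$, then
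\begin{equation}\label{eq:AGG}
\Bigl|\P\Bigl(\sum_i\xi_i=0\Bigr)-e^{-\sum_i\E\xi_i}\Bigr|\le\sum_i\sum_{j\in D_i}\E\xi_i\,\E\xi_j+\sum_i\sum_{j\in D_i\setminus\{i\}}\E\xi_i\xi_j.
\end{equation}
The second is that planar Brownian motion has no cone points of angle less than $\pi$. That is, almost surely there is no $t>0$ such that, at all times in some neighbourhood of $t$, the path lies in a cone of angle less than $\pi$ with vertex at its position at time $t$. See \cite{Evans} or \cite[Sec.~10.4]{MP}.

We write $L:=\log n$, and ``w.h.p.'' means with probability tending to one. The \emph{window} of a peak or valley is the set of indices of its summands. We have $n/S_{n+1}=1+O_\P(n^{-1/2})$ and $M'-M\le\max_{i\le n+1}X_i=O_\P(L)$, and the levels in Theorem~\ref{th:joint} are $O(L)$. Hence we may replace $nM_n^{(k)}$ and $nM_n^{(k+1)}$ by $M$ and $M'$ everywhere.

The hazard rate $\mu_j$ of $S_j$, that is, its density divided by its tail, satisfies
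\begin{equation}\label{eq:haz}
\frac1{\mu_j(t)}=\int_0^\infty\Bigl(1+\frac st\Bigr)^{j-1}e^{-s}ds,\qquad\text{hence}\qquad1-\frac{j-1}t\le\mu_j(t)\le1.
\end{equation}
If \eqref{eq:A} holds, $j\in\{k,k+1\}$ and $-\log\P(S_j>y)\sim L$, then
\begin{equation}\label{eq:cramer}
y/k\to1/\rho\quad\text{for }\rho>0,\qquad y\sim L\quad\text{for }\rho=0.
\end{equation}
The first relation follows from Cram\'er's theorem. The second follows from the bounds $e^{-y}\le\P(S_j>y)\le\delta^{-j}e^{-(1-\delta)y}$, $0<\delta<1$.

\subsection{The zigzag near its top}

\begin{lem}\label{lem:isol}
If $w=w_n\ge1$ and $w^2L/k\to0$, then w.h.p.\ $Z_j<M'-w$ for all $j$ with $|j-J'|\ge k/4$.
\end{lem}

\begin{proof}
Divide the positive integers into consecutive cells of size $r:=\lfloor k/8\rfloor$. Consider a cell that is contained in the window of some peak and is disjoint from the window of another. Let $T$ be the sum of the $X_i$ over this cell. Write the highest peak of the first kind as $T+T_1$ and the highest of the second kind as $T_2$. Then $t:=T_2-T_1$ is independent of $T$.

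Suppose $Z_j\ge M'-w$ and $|j-J'|\ge k/4$. Then the window of $Z_j$ contains a cell disjoint from the window of $Z_{J'}$, and $t-w\le T\le t$ for this cell. By Chernoff's bound, w.h.p.\ $T\le r+2\sqrt{rL}$ for all the cells considered, in which case $t\le r+3\sqrt{rL}$.

For $0<t\le r+3\sqrt{rL}$, the integrand in \eqref{eq:haz} with $j=r$ is bounded below by a positive constant on $0\le s\le\sqrt{r/L}$. Thus $\mu_r(t)\le C\sqrt{L/k}$ for all such $t$, and
$$\P\bigl(t-w\le T\le t\le r+3\sqrt{rL}\bigr)\le\bigl(e^{Cw\sqrt{L/k}}-1\bigr)\P(T>t).$$
If $T>t$, the window of $Z_{J'}$ meets the cell. This window meets at most $11$ cells, so the sum of the right-hand side over all cells tends to zero.
\end{proof}

From here to the end of Section~\ref{sec:lln} we assume \eqref{eq:A} with $\rho>0$, so that $k,m\to\infty$. Since $(Y_i-Y_0)_{i\le k\wedge m}$ is a symmetric random walk, $\P(J=0)=\P(J=m)\to0$. Put
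$$\ell:=\lceil\log^2k\rceil\quad\text{if }k\le L^6,\qquad\ell:=\lceil\log^2m\rceil\quad\text{if }k>L^6.$$
Then $\ell\to\infty$, $\ell=o(m)$ and $\ell^2=o(k)$. Cut $\{1,\dots,m\}$ after each index in $[\ell,m-\ell]$ that belongs to a given residue class modulo $\ell$. This produces \emph{blocks} of sizes between $\ell$ and $2\ell$. We choose the class that is least likely to contain $J$. Then w.h.p.\ $J$ and $J+1$ lie in the same block.

For a block $B=\{a+1,\dots,b\}$, put
$$\Lambda_B:=\sum_{i\in B}u_i,\qquad E_B:=\max\bigl(S_b-S_{(a-k)\vee0},\ S_{(b+2k)\wedge(n+1)}-S_{a+k}\bigr).$$
The first term of the maximum is omitted if $b<k$, the second is omitted if $a+k\ge m$, and $\max\varnothing:=-\infty$. All peaks and valleys with indices in $B\pm k$ are at most $E_B$. Call $B$ \emph{$R$-high} if $Z_i\ge M'-R$ for some $i\in B$, and put
$$\theta_x:=p(1-e^{-\lambda x}).$$

\begin{lem}\label{lem:good}
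Fix $x,R,\varepsilon>0$. W.h.p.\ every $R$-high block $B$ satisfies:
\begin{enumerate}
\item[(i)] $E_B<M'-R$;
\item[(ii)] $\Lambda_B\ge|B|/2$ and $\bigl|\#\{j\in B:d_j<u_j,\ d_j\le x\}-\theta_x\Lambda_B\bigr|\le\varepsilon\ell$;
\item[(iii)] no interval of length $2R$ contains more than $\varepsilon\ell$ of the peaks $Z_j$, $j\in B$.
\end{enumerate}
\end{lem}

\begin{proof}
Conditions (ii) and (iii) depend only on the ascents and descents of $B$. Suppose first that these are independent exponential variables and that, for some $i\in B$, the rates of $(u_j,d_j)$ are
\begin{equation}\label{eq:model}
(\rho',1)\text{ for }j<i,\qquad(\rho',\rho')\text{ for }j=i,\qquad(1,\rho')\text{ for }j>i.
\end{equation}
We claim that, uniformly in $i$ and in $\rho'$ close enough to $\rho$, conditions (ii), (iii) and
\begin{equation}\label{eq:sum}
\sum_{j\in B}(u_j+d_j)\le C\ell
\end{equation}
fail with probability $O(e^{-c\ell})$, for suitable constants $c,C>0$.

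If $\rho'=\rho$, then $\P(d_j<u_j,\,d_j\le x)$ equals $\theta_x/\rho$ for $j<i$ and $\theta_x$ for $j>i$. In both cases this is $\theta_x\E u_j$, so the claim for (ii) follows from Chernoff's bound, as does the claim for \eqref{eq:sum}.

For (iii), split $B$ into groups of $s$ consecutive indices and a remainder of size less than $s$. Let $\zeta$ be the largest number of peaks of a group that lie in one interval of length $2R$. For $j\ne j'$, the difference $Z_j-Z_{j'}$ has, up to sign, an independent gamma summand of shape at least $|j-j'|/2$. Its density is therefore $O(|j-j'|^{-1/2})$, and
$$\E\zeta^2\le\sum_{j,j'}\P(|Z_j-Z_{j'}|\le2R)=O(s^{3/2}),$$
where the sum is over the group. Fix $s$ so large that $\E\zeta\le\varepsilon s/4$. The variables $\zeta$ of different groups are independent and bounded by $s$, so Hoeffding's inequality completes the proof of the claim.

\emph{The case $k>L^6$.} We may assume $\rho=1$. Then \eqref{eq:model} with $\rho'=1$ is the true distribution. Since $me^{-c\ell}\to0$, w.h.p.\ all blocks satisfy (ii) and (iii). The two terms of $E_B$ exceed $Z_{(b-k)\vee1}$ and $Z_{a+k+1}$, respectively, by at most a sum of $2\ell$ consecutive $X_j$. W.h.p.\ all such sums are at most $3L^2$. Both indices are at distance more than $k/2$ from $B$, so (i) follows from Lemma~\ref{lem:isol} with $w=3L^2+R$.

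\emph{The case $k\le L^6$.} Define $z_\pm$ by $n\P(Z_1>z_-)=k^2$ and $n\P(Z_1>z_+)=1/k$. Then $z_\pm/k\to1/\rho$ by \eqref{eq:cramer}. W.h.p.\ $z_-<M'\le z_+$, where the lower bound follows by considering $\lfloor(n+1)/(k+1)\rfloor$ peaks with disjoint windows. By \eqref{eq:haz}, the expected number of peaks in $[z_--R,z_+]$ is at most $e^Rk^2$. It therefore suffices to show the following, uniformly in $i\in B$ and $z\in[z_--R,z_+]$: given $Z_i=z$, conditions (ii), (iii) and $E_B<z_--R$ fail with probability $o(k^{-2})$.

Among the ascents and descents of $B$, the summands of $Z_i$ are $u_j$, $j\le i$, and $d_j$, $j\ge i$. There are $v:=|B|+1$ of them. Their conditional density at a point with coordinate sum $t$ is
$$\frac{k!}{(k-v)!\,z^v}\Bigl(1-\frac tz\Bigr)_+^{k-v}\le\Bigl(\frac k{k-v}\Bigr)^v(\rho')^ve^{-\rho't},\qquad\rho':=\frac{k-v}z\to\rho.$$
Since $v^2=o(k)$, conditions (ii), (iii) and \eqref{eq:sum} fail with at most twice the probability computed under \eqref{eq:model}. This is $O(e^{-c\ell})=o(k^{-2})$.

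Each term of $E_B$ consists of the descents or the ascents of $B$, and of at most $k$ variables outside the window of $Z_i$. So the conditional probability that \eqref{eq:sum} holds and $E_B\ge z_--R$ is at most
$$2\P(S_k\ge z_--R-C\ell)\le2e^{R+C\ell}k^2/n.$$
This is $o(k^{-2})$, because $k\le L^6$ and $\ell=O(\log^2L)$.
\end{proof}

\subsection{Moving a tooth}

For a level $y$, let $\eta_y:=\{Z_i-y:Z_i>y\}$ be the set of overshoots, and write $\Sigma(\eta)$ for the sum of the elements of a finite set $\eta$. A \emph{test function} is a measurable function $g(y,h,\eta)\in[0,1]$ of a level $y$, a finite set $\eta\subset(0,\infty)$ and an element $h\in\eta$, which vanishes when $\Sigma(\eta)>R$. The function may depend on $n$ but $R$ may not. The derivative of $\Sigma(\eta_y)$ in $y$ is $-|\eta_y|$, so
\begin{equation}\label{eq:mass}
\int_M^\infty\sum_{h\in\eta_y}g(y,h,\eta_y)\,dy\le\int_M^\infty|\eta_y|\,\I\{\Sigma(\eta_y)\le R\}\,dy=\Sigma(\eta_M)\wedge R.
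\end{equation}

For Theorem~\ref{th:lln} we will need a weight $\chi=\chi_n(X)\in[0,1]$, where $X:=(X_1,\dots,X_{n+1})$. Call $\chi$ \emph{stable} if it has two properties. First, it is invariant under the reversal of $X$. Second, for every $R$, w.h.p.\ its value does not change when the ascents and the descents of any one $R$-high block are replaced by other positive numbers with the same two sums. For the other two theorems the reader may take $\chi\equiv1$.

\begin{lem}\label{lem:key}
For any stable $\chi$, test function $g$ and $x>0$,
$$\E\Bigl[\chi\,\I\{H_1\le x\}\,g\bigl(M,H_2,\eta_M\setminus\{H_1\}\bigr)\Bigr]-\theta_x\,\E\Bigl[\chi\int_M^\infty\sum_{h\in\eta_y}g(y,h,\eta_y)\,dy\Bigr]\to0,$$
where the first integrand is zero if $J\in\{0,m\}$.
\end{lem}

\begin{proof}
We may assume $x\le R$. Fix a block $B=\{a+1,\dots,b\}$. Call $i$ a \emph{tooth} if $i,i+1\in B$ and $d_i<u_i$. Deleting this tooth means the replacement
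$$(u_i,d_i,u_{i+1},d_{i+1})\mapsto(u_i-d_i+u_{i+1},\,d_{i+1})$$
in the part of the zigzag from $Y_a$ to $Y_b$. It erases $Z_i$ and $Y_i$, and leaves the other peaks and valleys of this part at their levels.

Let $\omega$ consist of the shortened list of ascents and descents, the height $d:=d_i$ of the tooth, and all $X_j$ with $j\notin B\cup(B+k)$. A \emph{site} is a point on one of the ascents of the shortened zigzag. Sites carry the length measure, of total mass $\Lambda_B-d$. Let $\sigma$ be the site where the tooth was attached, at distance $u_i-d_i$ from the bottom of the merged ascent. Conversely, inserting a tooth of height $d$ at any site $\sigma$ gives a configuration $X^\sigma$ with a marked tooth.

The bijection $(X,i)\mapsto(\omega,\sigma)$ is piecewise linear with unit Jacobian, and the density $e^{-S_{n+1}}$ of $X$ is a function of $\omega$. Hence for $f\ge0$,
\begin{equation}\label{eq:palm}
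\E\sum_{\text{teeth }i\in B}f(\omega,\sigma)=\iint f(\omega,\sigma)\,e^{-S_{n+1}}d\sigma\,d\omega.
\end{equation}

The sum of the ascents of $B$ and the sum of its descents are functions of $\omega$. So are all $S_j$, except those with $a<j<b$ or $a+k<j<b+k$. Therefore $\omega$ determines $\Lambda_B$, $E_B$, the levels of all sites, the peaks and valleys of the shortened zigzag, and the peaks and valleys with indices outside $B\cup(B\pm k)$. Call all these peaks and valleys \emph{fixed}. The remaining ones in $X^\sigma$ either belong to the inserted tooth or are at most $E_B$.

Let $\sigma,\tau$ be sites and let $y$ be the level of $\sigma$. Call $(\omega,\sigma,\tau)$ \emph{admissible} if
\begin{gather*}
d\le x,\qquad\Lambda_B\ge|B|/2,\qquad\chi(X^\sigma)=\chi(X^\tau),\\
E_B<y,\qquad\text{all fixed valleys are below }y,\qquad(\text{level of }\tau)+d<y.
\end{gather*}
Let $\eta$ be the set of overshoots of the fixed peaks over $y$, and let $h\in\eta$ belong to the peak at the top of the ascent containing $\sigma$. Integrate $\chi(X^\sigma)g(y,h,\eta)/\Lambda_B$ over admissible triples with respect to $e^{-S_{n+1}}d\sigma\,d\tau\,d\omega$, and sum over $B$. We evaluate the result $Q$ by \eqref{eq:palm} in two ways.

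First take $X=X^\sigma$. For an admissible triple the marked tooth is $J$, and $y=M$, $d=H_1$, $h=H_2$, $\eta=\eta_M\setminus\{H_1\}$. Thus
$$Q=\E\Bigl[\chi\,\I\{H_1\le x\}\,g\bigl(M,H_2,\eta_M\setminus\{H_1\}\bigr)\,\alpha\Bigr].$$
Here $\alpha\in[0,1]$ is the measure of the admissible sites $\tau$ divided by $\Lambda_B$, for the block $B$ containing $J$ and $J+1$. If there is no such block, $\alpha:=0$.

Now take $X=X^\tau$. For an admissible triple, $y>M$ and $\eta=\eta_y$. Since $y$ is above all valleys and above the marked tooth, the sites at level $y$ correspond one-to-one to the peaks $Z_j>y$ with $j\in B$. Thus
$$Q=\E\Bigl[\chi\int_M^\infty\sum_{j:Z_j>y}g(y,Z_j-y,\eta_y)\,\beta_j(y)\,dy\Bigr].$$
Here $\beta_j(y)$ is the number of teeth of the block $B\ni j$ that give an admissible triple, divided by $\Lambda_B$. By the definition of admissibility, $\beta_j(y)\le2$.

Fix $\varepsilon>0$. W.h.p.\ the events in Lemma~\ref{lem:good} and in the definition of stability occur, and $J,J+1$ lie in one block. Suppose this is so. Wherever the factor multiplying $\alpha$ or $\beta_j(y)$ is non-zero, all overshoots over $y$ are at most $R$. Hence $y\ge M'-R$, the block is $R$-high, and the conditions on $\Lambda_B$, $\chi$, $E_B$ and the fixed valleys hold.

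In the first expression, a site $\tau$ can then be excluded only if its level is at least $M'-2R$. By (iii), such sites have measure at most $2R\varepsilon\ell$. In the second, we count the teeth with $d_i\le x$ and $Z_i<y$. By (iii), their number differs from the count in (ii) by at most $\varepsilon\ell+1$. Consequently,
$$1-\alpha\le\frac{R+2R\varepsilon\ell}{\ell/2},\qquad|\beta_j(y)-\theta_x|\le\frac{2\varepsilon\ell+1}{\ell/2}.$$
The exceptional event contributes $o(1)$ by \eqref{eq:mass} and the boundedness of $\alpha$ and $\beta_j(y)$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Identification of the limit}

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
We prove the convergence under the measure $\chi\,d\P/\E\chi$, for any stable $\chi$ with $\liminf\E\chi>0$. Within this proof, $\P$ and $\E$ refer to this measure. It is invariant under the reversal of $X$, which exchanges $H_1$ and $H_2$ and preserves $M$ and $\eta_M$.

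\emph{Tightness.} Lemma~\ref{lem:key} with $g=\I\{\Sigma(\eta)\le R\}$ and \eqref{eq:mass} give $\limsup\E[\Sigma(\eta_M)\wedge R]\le1/\theta_1$ for every $R$. Hence $H_1+\dots+H_N$ is tight.

Next, let $D:=\{N>j,\ H_3+\dots+H_N\le R\}$. By Lemma~\ref{lem:key} with $x=1,2,R$, and then by reversal,
\begin{align*}
(\theta_2-\theta_1)\,\P(H_1\le R,\ H_2\le R,\ D)&=\theta_R\,\P(1<H_1\le2,\ H_2\le R,\ D)+o(1)\\
&=\theta_R\,\P(H_1\le R,\ 1<H_2\le2,\ D)+o(1).
\end{align*}
Apply Lemma~\ref{lem:key} to the last probability. Its test function vanishes unless $|\eta|\ge j$, $\Sigma(\eta)\le R+2$ and $h>1$. Such a set $\eta$ has at most $R+2\le(R+2)|\eta|/j$ elements greater than one. By \eqref{eq:mass}, this probability is at most $(R+2)^2/j+o(1)$. Hence $N$ is tight.

Let $(\hat N,\hat H_1,\dots,\hat H_{\hat N})$ be a subsequential limit, so that $2\le\hat N<\infty$.

\emph{The overshoots.} Fix $j\ge2$ and a continuous function $f:[0,\infty)^{j-1}\to[0,1]$ with compact support. For $|\eta|=j-1$, let $g(y,h,\eta)$ be the average of $f$ over the orderings of $\eta$ that start with $h$, and let $g=0$ otherwise. Lemma~\ref{lem:key} shows that
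$$\E\bigl[f(\hat H_2,\dots,\hat H_j);\ \hat H_1\le x,\ \hat N=j\bigr]=c(f)\,(1-e^{-\lambda x}),$$
where $c(f)$ does not depend on $x$. Moreover, $\sum_{h\in\eta}g$ depends only on the symmetrisation of $f$, and hence so does $c(f)$.

Thus, given $\hat N=j$, the variable $\hat H_1$ is exponential with rate $\lambda$ and independent of the exchangeable vector $(\hat H_2,\dots,\hat H_j)$. The joint law is also invariant under the exchange of $\hat H_1$ and $\hat H_2$. So the whole vector is exchangeable, and its coordinates are i.i.d.

\emph{The number of overshoots.} Take $g=\I\{|\eta|=j\}\varphi(\Sigma(\eta))$, where $j\ge1$ and $\varphi:[0,\infty)\to[0,1]$ is continuous with compact support. The integral in Lemma~\ref{lem:key} is then a bounded continuous function of $(N,H_1,\dots,H_N)$. Pass to the limit, and then let $\varphi\uparrow1$ and $x\to\infty$. This gives
\begin{equation}\label{eq:rec}
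\P(\hat N=j+1)=pj\int_0^\infty\P\bigl(\#\{i\le\hat N:\hat H_i>t\}=j\bigr)dt=pq\,\P(\hat N\ge j).
\end{equation}
The last equality holds because, given $\hat N\ge j$, the count equals $j$ on an interval of mean length $1/(j\lambda)$. Multiplying by $s^{j+1}$ and summing, we get
$$\E s^{\hat N}=pqs^2\,\frac{1-\E s^{\hat N}}{1-s},$$
which is \eqref{eq:gf}. So all subsequential limits coincide.
\end{proof}

\begin{proof}[\bf Proof of \eqref{eq:nest} and \eqref{eq:gap} for $\rho>0$, and of \eqref{eq:disj} for $\rho=1$]
Since $M'-M=\max_iH_i$, formula \eqref{eq:gap} is \eqref{eq:gf} with $s=1-e^{-\lambda x}$. The spacings are nested exactly when this maximum is $H_1$ or $H_2$. The probability of this tends to
$$\E\frac2{\hat N}=\int_0^1\frac{2pqs\,ds}{(1-ps)(1-qs)},$$
which is the right-hand side of \eqref{eq:nest}. If $\rho=1$, take $w\to\infty$ with $w^2L/k\to0$. W.h.p.\ $Z_J>M\ge M'-w$, so $|J-J'|<k/4$ by Lemma~\ref{lem:isol}, and the two intervals intersect.
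\end{proof}

\subsection{Proof of Theorem~\ref{th:lln}}\label{sec:lln}

Let $\chi^{(k)}$ be the indicator of $\{J'\in\{J,J+1\}\}$, or of $\{M'-M\le x\}$ with $x>0$ fixed, computed for the given $k$. Let $c$ be $2-2\log2$ or $\tanh^2x$, respectively. Fix distinct $\alpha,\beta\in(0,1)$, and put $k:=\lceil\alpha n\rceil$, $k':=\lceil\beta n\rceil$. We already know that $\E\chi^{(k)}$ and $\E\chi^{(k')}$ tend to $c$.

It suffices to show that $\chi^{(k')}$ is stable for the zigzag defined by $k$. Indeed, the weighted form of Proposition~\ref{prop} then gives $\E\chi^{(k)}\chi^{(k')}\to c^2$. By dominated convergence,
$$\E\Bigl(\frac1n\sum_{j=1}^n\chi^{(j)}-c\Bigr)^2=\int_0^1\!\!\int_0^1\E\bigl[(\chi^{(\lceil\alpha n\rceil)}-c)(\chi^{(\lceil\beta n\rceil)}-c)\bigr]d\alpha\,d\beta\to0.$$
Uniformity in $x$ follows from monotonicity and the continuity of $\tanh^2x$.

Invariance under reversal is clear. By the theorems of Donsker and Skorokhod, we may assume that $(S_{\lfloor nt\rfloor}-nt)/\sqrt n$ converges almost surely, uniformly on $[0,2]$, to a Brownian motion $W$. Let $T_\alpha$ be the compact set of endpoints of the intervals $[t,t+\alpha]\subset[0,1]$ that maximise $W(t+\alpha)-W(t)$. Almost surely $T_\alpha\subset(0,1)$, because this function of $t$ has Brownian increments near both ends of its domain.

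We claim that $T_\alpha\cap T_\beta=\varnothing$ almost surely. A common point $t$ would be a local extremum of both $W(\cdot+a)-W(\cdot)$ and $W(\cdot+b)-W(\cdot)$, for some $a=\pm\alpha$ and $b=\pm\beta$. The numbers $0,a,b$ are distinct. So on any sufficiently short interval with rational endpoints, the increments of this pair are those of a non-degenerate linear image of planar Brownian motion. Near time $t$ the pair would stay in a quadrant with vertex at its position at time $t$. This gives a cone point of angle less than $\pi$, and the claim follows.

A modification of a block $B$, as in the definition of stability, moves only the points $S_j$ with $j\in B\cup(B+k)$. W.h.p.\ it moves each of them by at most $3L^2$. If $B$ is $R$-high, the corresponding ratios $j/n$ are within $o(1)$ of $T_\alpha$.

Let $M^*$ be the largest sum of $k'$ consecutive $X_i$. Consider the sums of $k'$ or $k'+1$ consecutive $X_i$ that exceed $M^*-7L^2$. The endpoints of their windows, divided by $n$, are within $o(1)$ of $T_\beta$. So w.h.p.\ the modification changes none of these sums, and all other sums of $k'$ or $k'+1$ consecutive terms stay below $M^*$. Thus $\chi^{(k')}$ does not change, as required.\qed

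\subsection{The case $\rho<1$}

It remains to prove Theorem~\ref{th:joint}, formula \eqref{eq:disj} for $0<\rho<1$, and Theorem~\ref{th:main} for $\rho=0$. Now $k=O(L)$, and we define $Y_i$ and $Z_i$ also for $i>m$, by the same formulas.

\emph{The marginal law.} This step is the standard declumping argument, as in \cite{FS}. We include it to cover all our sequences $k_n$. Fix $t$ and put $y:=y_n^{(k)}+t$. By \eqref{eq:haz} and \eqref{eq:cramer}, $\mu_k(y)\to1-\rho$ locally uniformly in $t$. Hence
$$n(1-\rho)^2\,\P(Y_0>y)\to e^{-(1-\rho)t},$$
and, given $Y_0>y$, the overshoot $Y_0-y$ converges to the exponential law with rate $1-\rho$. Let $S'$ and $S''$ be independent copies of $S$. Given $Y_0$,
\begin{equation}\label{eq:cond}
(Y_j-Y_0)_{1\le j\le k}\stackrel d=\bigl(S'_j-Y_0S''_j/S''_k\bigr)_{1\le j\le k}.
\end{equation}

Condition on $Y_0>y$. If $\rho>0$, the maximum of \eqref{eq:cond} converges weakly to $\sup_{j\ge1}(S_j'-S_j''/\rho)$ by the strong law of large numbers. The supremum over $j\ge0$ is the stationary waiting time in the M/M/1 queue, with tail $\rho e^{-(1-\rho)z}$ at $z\ge0$; see \cite[Sec.~VI.9]{Feller}. Adding the first step shows that the supremum over $j\ge1$ has the law of $S_1'/(1-\rho)-S_1''/\rho$.

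If $\rho=0$, put $\kappa:=\sup_jS_j'/S_j''<\infty$. Then $Y_0/S_k''$ is of order $L/k\to\infty$ in probability, and w.h.p.\ the maximum of \eqref{eq:cond} is at most
\begin{equation}\label{eq:drop}
-\bigl(Y_0/S_k''-\kappa\bigr)S_1''.
\end{equation}

In both cases $\P(Y_1,\dots,Y_k\le y\mid Y_0>y)\to(1-\rho)^2$. For $\rho>0$ this is the probability that an exponential variable with rate $\rho$ exceeds the sum of two with rate $1-\rho$, all independent. So the indicators
$$\xi_i:=\I\{Y_i>y,\ Y_{i+1},\dots,Y_{i+k}\le y\},\qquad0\le i\le m,$$
satisfy $\sum_i\E\xi_i\to e^{-(1-\rho)t}$. The events $\{M\le y\}$ and $\{\sum_i\xi_i=0\}$ differ with probability at most $k\P(Y_0>y)\to0$. We have $\xi_i\xi_j=0$ for $0<|i-j|\le k$, and $\E\xi_i\xi_j\le\P(Y_0>y)^2$ for $|i-j|>k$. With $D_i:=\{j:|i-j|\le2k+2\}$, the right-hand side of \eqref{eq:AGG} is thus $O(k/n)$, and
\begin{equation}\label{eq:gumbel}
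\P\bigl(M\le y_n^{(k)}+t\bigr)\to\exp\bigl(-e^{-(1-\rho)t}\bigr).
\end{equation}

\emph{The case $\rho=0$.} By \eqref{eq:haz} and \eqref{eq:cramer}, $\P(S_{k+1}>y_n^{(k)})/\P(S_k>y_n^{(k)})\sim L/k$, and $\mu_{k+1}=1-O(k/L)$ on $[y_n^{(k)},\infty)$. Hence
\begin{equation}\label{eq:shift}
y_n^{(k+1)}-y_n^{(k)}=\log(L/k)+o(1).
\end{equation}
Fix $t'$ and put $y':=y_n^{(k+1)}+t'$. Given $Z_i>y'$, we have $Z_i-y=\log(L/k)+O_\P(1)$. A valley whose window meets that of $Z_i$ is obtained from $Z_i$ by removing $j\ge1$ summands at one end and adding $j-1$ at the other. By \eqref{eq:cond} and \eqref{eq:drop} with $k+1$ in place of $k$, applied at both ends, all these valleys lie below $Z_i-\sqrt{L/k}$, and so below $y$, with conditional probability tending to one. Since $n\P(Z_1>y')=O(1)$,
\begin{equation}\label{eq:apart}
\sum_{i=1}^m\P\bigl(Z_i>y',\text{ and }Y_j>y\text{ for some valley whose window meets that of }Z_i\bigr)\to0.
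\end{equation}

Apply \eqref{eq:AGG} to the $\xi_i$ together with the analogous indicators $\xi_i'$ for the peaks and the level $y'$, with neighbourhoods of the same radius. The mixed terms $\E\xi_i'\xi_j$ in which $Z_i$ and $Y_j$ have disjoint windows contribute $O(k/n)$. For a given $i$, the remaining $j$ lie in a range of $2k$ consecutive indices, where at most two of the $\xi_j$ are non-zero. So these terms contribute at most twice the sum in \eqref{eq:apart}. Therefore
$$\P(M\le y,\ M'\le y')\to\exp(-e^{-t}-e^{-t'}),$$
which is Theorem~\ref{th:joint} for $\rho=0$. The difference of independent standard Gumbel variables is logistic, so \eqref{eq:shift} gives the last statement of Theorem~\ref{th:main}. Letting $t,t'\to-\infty$ after \eqref{eq:apart} shows that the two intervals are w.h.p.\ disjoint. This proves \eqref{eq:nest} and \eqref{eq:disj} for $\rho=0$.

\emph{The joint law for $0<\rho<1$.} Consider a subsequence along which $M-y_n^{(k)}$ converges weakly, jointly with $(N,H_1,\dots,H_N)$, to a variable $V$ with the law \eqref{eq:gumbel}. Repeat the last two steps of the proof of Proposition~\ref{prop}, multiplying each test function by a continuous $[0,1]$-valued function of $y-y_n^{(k)}$. The first of them shows that the $\hat H_i$ are i.i.d.\ exponential with rate $\lambda$ given $(V,\hat N)$. The second replaces the first equality in \eqref{eq:rec} by
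\begin{equation}\label{eq:dens}
\P(V\in dt,\ \hat N=j+1)=pj\,\P(V<t,\ N_t=j)\,dt,\qquad N_t:=\#\{i\le\hat N:V+\hat H_i>t\}.
\end{equation}
For $0\le s\le1$, put
$$\Phi(t,s):=\E\bigl[s^{N_t};\,V<t\bigr]=\E\Bigl[\bigl(1-(1-s)e^{-\lambda(t-V)}\bigr)^{\hat N};\,V<t\Bigr].$$
The derivative $\partial_s\Phi$ is continuous, since $\E\hat N<\infty$ and $V$ has no atoms. By \eqref{eq:dens}, $\E[s^{\hat N};V\in dt]=ps^2\partial_s\Phi\,dt$. Differentiating the second expression for $\Phi$ in $t$, we obtain
$$\partial_t\Phi=\bigl(ps^2+\lambda(1-s)\bigr)\partial_s\Phi=\lambda(1-ps)(1-qs)\,\partial_s\Phi.$$
So $\Phi$ is constant along the characteristics of this equation. For $s=1-e^{-\lambda x}$ this gives $\Phi(t,s)=\Phi(t-\psi(x),1)$, where
$$\psi(x):=\int_s^1\frac{dz}{\lambda(1-pz)(1-qz)}=\frac1{1-\rho}\log\frac{\rho+e^{-\lambda x}}{\rho(1+\rho e^{-\lambda x})}.$$
For this $s$ we also have $\Phi(t,s)=\P(V<t,\ V+\max_{i\le\hat N}\hat H_i\le t+x)$, while $\Phi(\cdot,1)$ is the limit in \eqref{eq:gumbel}. This proves Theorem~\ref{th:joint}.

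\emph{Disjointness for $0<\rho<1$.} The remaining computation is that of a concurrence probability in the sense of \cite{DRS}. For $t'\ge t$, write the limit just found as
$$\Psi(t,t'):=e^{-z},\qquad z:=e^{-(1-\rho)(t-\psi(t'-t))}.$$
Since $\psi'=F_\rho-1$, we have
$$\partial_t\log\Psi=(1-\rho)zF_\rho(t'-t),\qquad\partial_{t'}\log\Psi=(1-\rho)z\bigl(1-F_\rho(t'-t)\bigr).$$

Fix $r$ and split $X$ into $r$ consecutive parts of equal length, up to rounding. Any given peak or valley exceeds $y_n^{(k)}+t$ with probability $O(1/n)$. Hence w.h.p.\ neither maximum is attained on one of the $O(rk)$ windows that meet two parts.

We have $y_{\lfloor n/r\rfloor}^{(k)}=y_n^{(k)}-(1-\rho)^{-1}\log r+o(1)$. So by Theorem~\ref{th:joint}, the $r$ independent pairs of maxima within the parts, centred by $y_n^{(k)}$, have the limit distribution function $\Psi^{1/r}$. The probability that $M$ and $M'$ are attained in different parts therefore tends to
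$$r(r-1)\iint_{t<t'}\partial_t\Psi^{1/r}\;\partial_{t'}\Psi^{1/r}\;\Psi^{1-2/r}\,dt\,dt'=\Bigl(1-\frac1r\Bigr)(1-\rho)\int_0^\infty F_\rho(x)\bigl(1-F_\rho(x)\bigr)dx.$$

The probability that they are attained on disjoint windows of the same part is at most $\P(M\le y_n^{(k)}+t)+C(t)/r$, by a union bound over $O(n^2/r)$ pairs of disjoint windows. Let $n\to\infty$, then $r\to\infty$, and then $t\to-\infty$. We find that the probability of disjointness tends to
$$(1-\rho)\int_0^\infty F_\rho(1-F_\rho)\,dx=\frac\rho{(1-\rho)^2}\int_0^{1-\rho}\frac{v^2\,dv}{(1-v)^2}=\frac{1-\rho^2+2\rho\log\rho}{(1-\rho)^2},$$
where we substituted $v=(1-\rho)(1-e^{-\lambda x})/(1+\rho e^{-\lambda x})$. This completes the proof of Theorem~\ref{th:main}.\qed

\end{document}
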